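# On the Takeuchi criterion and the memory of networks with low Fisher rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Takeuchi information criterion (TIC) tracks the generalization gap of trained networks well outside the regime in which it was derived. We ask how small it must be to *force* generalization. For one-hidden-layer ReLU networks trained on $N$ noisy labels, the answer is $N^{-1/3}$ up to logarithms. More precisely, the gap is at most $\tilde O(N^{1/4}\,\mathrm{TIC}^{3/4})$ for every width, input distribution and training algorithm. This rate is attained even when the gradient covariance is exactly proportional to the Fisher matrix. Both facts come from a capacity result: networks whose Fisher matrix has rank $k$ can shatter $\tilde\Theta(k^{3/2})$ points, and no more.

## 1 Introduction

Consider a model $q_\theta$ fitted to $N$ independent samples from a distribution $p$. A classical estimate of the difference between its test and training losses is $\frac1N\operatorname{Tr}(\mathbf H^{-1}\mathbf C)$, where $\mathbf H$ is the Hessian of the loss and $\mathbf C$ is the uncentered covariance of its gradients (Takeuchi, 1976).

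Thomas et al. (2020) evaluated this criterion at the trained parameters, using held-out data. It followed the gap closely, even for one-hidden-layer ReLU networks that had memorized random labels. Little was lost by replacing $\mathbf H$ with the Fisher matrix $\mathbf F$. With a pseudo-inverse, this gives the criterion studied here:

$$\hat{\mathcal G}(\theta)=\frac1N\operatorname{Tr}\big(\mathbf F(\theta)^{+}\mathbf C(\theta)\big).$$

They also observed that $\mathbf C\approx\alpha\mathbf F$ for a scalar $\alpha$. Under exact proportionality, $\hat{\mathcal G}=\alpha k/N$ with $k=\operatorname{rank}\mathbf F$. The criterion then treats the network as a model with $k$ parameters.

However, training also chooses which units are active on which inputs. These choices store information, and derivatives need not reveal all of it. How much can a network memorize at a given Fisher rank? And how small must $\hat{\mathcal G}$ be before overfitting is ruled out?

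Our contributions are the following:

- We show that one-hidden-layer ReLU networks of Fisher rank $k$ and arbitrary width have capacity $k^{3/2}$, up to a factor $\log^2k$.
- We deduce a finite-sample bound on the gap in terms of $\hat{\mathcal G}$, valid at all parameters simultaneously, and show that it is sharp up to one logarithm.
- We show that no such bound survives adding a second hidden layer or dropping our assumption on the gradient noise.

Proofs are deferred to Appendix A. Throughout, $c$ and $c'$ are positive universal constants whose values may change between statements.

## 2 Information matrices of shallow networks

Labels are $y\in\{-1,1\}$ and inputs satisfy $\mathbb E_p\|x\|^4<\infty$. Hidden biases are absorbed into a constant input coordinate. A *shallow network* of width $t$ is

$$f_\theta(x)=a_0+\sum_{j=1}^t a_j\,\sigma(w_j^\top x),\qquad \sigma(z)=\max(z,0).$$

The *gate* of unit $j$ is $g_j(x)=\mathbf 1[w_j^\top x>0]$. With the convention $\sigma'(0)=0$, the gradient of $f_\theta(x)$ in $\theta$ is

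$$J_\theta(x)=\Big(1,\ \big(g_j(x)\,w_j^\top x\big)_j,\ \big(a_jg_j(x)\,x\big)_j\Big).$$

The negative log-likelihood is either logistic, $\ell=\log(1+e^{-yf})$, or Gaussian, $\ell=\frac12(y-f)^2$. Using primes for derivatives in $f$,

$$\mathbf F=\mathbb E_p\big[\ell''\,J_\theta J_\theta^\top\big],\qquad \mathbf C=\mathbb E_p\big[(\ell')^2J_\theta J_\theta^\top\big].$$

Since $\ell''>0$, the rank of $\mathbf F$ is the dimension of the span of the coordinates of $J_\theta$ in $L^2(p)$. Accordingly, the *Fisher rank on* $x_1,\dots,x_m$ is $\dim\operatorname{span}\{J_\theta(x_i)\}$. It is also the rank of the tangent kernel matrix on these points.

### 2.1 The criterion controls the rank

We will only need one side of the proportionality between $\mathbf C$ and $\mathbf F$, and label noise provides it.

**Proposition 1 (Criterion and rank).** *If $\mathbf C\succcurlyeq\alpha\mathbf F$ with $\alpha>0$, then $\operatorname{rank}\mathbf F\le N\hat{\mathcal G}/\alpha$. If $\eta\le p(y=1\mid x)\le1-\eta$ almost surely, then $\mathbf C\succcurlyeq4\eta(1-\eta)\mathbf F$ at every $\theta$, for both losses.*

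### 2.2 The rank does not count what is stored

**Example 1 (Grid network).** Let the inputs be the $s^3$ points $x=(x',x'',1)=(e_a,e_b,1)$, with $a\in[s^2]$ and $b\in[s]$. Let $(Y_{ab})$ be a table with at most $\nu$ distinct values. For each column $b$ and value $v$, let $\varepsilon_{b,v}\in\{\pm1\}^{s^2}$ have entry $+1$ at $a$ exactly when $Y_{ab}=v$. Set

$$f(x)=\sum_{b,v}v\,\big[\sigma(2\varepsilon_{b,v}^\top x'+x''_b)-\sigma(2\varepsilon_{b,v}^\top x')\big].$$

On row $a$, both units in a bracket have gate $\mathbf 1[Y_{ab}=v]$, and the bracket equals $\mathbf 1[Y_{ab}=v]\,x''_b$. Hence $f$ reproduces the table.

All gates depend only on the row. Every coordinate of $J_\theta$ is therefore a combination of the $s^2$ functions $x'_a$ and the at most $\nu s^2$ functions $\mathbf 1[Y_{ab}=v]\,x''_{b'}$. The Fisher rank is at most $(1+\nu)s^2$.

In particular, $s^3$ arbitrary bits fit in rank $3s^2$. No pre-activation vanishes, so the rank bound persists on an open set of parameters.

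## 3 Capacity at a given Fisher rank

A network *fits* $y\in\{\pm1\}^m$ if $y_if_\theta(x_i)>0$ for all $i$. Let $\operatorname{cap}(k)$ be the largest number of inputs, in any dimension, on which every labeling is fitted by a shallow network of Fisher rank at most $k$ on those inputs. Width and weights are unrestricted.

Our main result is that Example 1 is essentially the worst case.

**Proposition 2 (Capacity).** *For $1\le k\le m$ and any $m$ inputs, shallow networks of Fisher rank at most $k$ on these inputs fit at most*

$$\exp\big(c\,k^{3/2}\log(2k)\log(2m)\big)$$

*labelings. Moreover,*

$$c'\,k^{3/2}\le\operatorname{cap}(k)\le c\,k^{3/2}\log^2(2k).$$

For instance, put uniformly random labels on any $N$ inputs. With probability at least $1-2^{-N/2}$, every shallow network fitting them has Fisher rank at least $c'N^{2/3}/\log^{4/3}(2N)$ on the training set.

This rank has been studied as the batch functional dimension (Grigsby et al., 2022) and as the local dimension (Bona-Pellissier et al., 2024). The latter work and that of Grigsby and Lindsey (2024) relate it to shattering by small perturbations of one parameter. Proposition 2 instead concerns the union of all low-rank regions, which is the set a training algorithm can choose from. Indeed, with fixed gates and nonzero $a_j$, the outputs of a shallow network stay in a $k$-dimensional space. The extra factor $\sqrt k$ comes from choosing the gates. Global bounds such as those of Bartlett et al. (2019) grow with the number of parameters, which is unbounded here.

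A direct count gives the exponent $2$: there are at most $k$ linearly independent gates, each a halfspace in at most $k$ dimensions. To reach $3/2$, we encode the linear relations among the gates. A relation is a matrix in a known $k$-dimensional space, and a sketch of side $O(\sqrt k)$ determines it outside $O(\sqrt k)$ row and column directions. Relations that reveal little have low rank and are correspondingly cheap. Each dimension gained thus costs about $\sqrt k$ numbers.

## 4 Generalization

Existing justifications of the TIC for networks are asymptotic. Naganuma et al. (2026) derive it near the kernel regime, assuming a unique minimizer and asymptotic normality, and find that its correlation with the gap disappears outside that regime. Shoham et al. (2025) express the limiting gap through a soft rank, under calibration and decorrelation assumptions. Finite-sample bounds based on low-rank structure also exist, but they follow a particular algorithm (Oymak et al., 2019) or involve widths and weight norms (Li and Xu, 2026). The bound below involves none of these.

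### 4.1 What a small criterion guarantees

Let $\hat p$ be the empirical distribution. For a nonincreasing $\varphi:\mathbb R\to[0,1]$, define

$$\mathcal G_\varphi(\theta)=\mathbb E_p\,\varphi(yf_\theta(x))-\mathbb E_{\hat p}\,\varphi(yf_\theta(x)).$$

This covers the classification error. After rescaling, it also covers the truncated cross-entropy and the squared loss of predictions clipped to $[-1,1]$.

**Proposition 3 (Generalization bound).** *For every $p$, the following holds with probability at least $1-\delta$. For all shallow networks $\theta$ of all widths, and all $\alpha>0$ such that $\mathbf C(\theta)\succcurlyeq\alpha\mathbf F(\theta)$,*

$$|\mathcal G_\varphi(\theta)|\le c\,N^{1/4}\Big(\frac{\hat{\mathcal G}(\theta)}{\alpha}\Big)^{3/4}\log(2N)+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

At a fixed level of label noise, the gap therefore vanishes whenever $\hat{\mathcal G}=o(N^{-1/3}\log^{-4/3}N)$.

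### 4.2 The exponents are optimal

**Proposition 4 (Sharpness).** *Let $x$ be uniform on the grid of Example 1, with $s\ge2$, and let $y$ be an independent fair sign.*

*(a) For the logistic loss and any $N\ge s^3$, some shallow network minimizing the training error satisfies $\mathbf C=\cosh(1)\,\mathbf F$ and $\hat{\mathcal G}\le5s^2/N$. Its expected gap is at least $\frac14\sqrt{s^3/N}$, both in classification error and in cross-entropy.*

*(b) For the Gaussian loss and $N=s^3$, some global minimizer of the training loss satisfies $\mathbf F\preccurlyeq\mathbf C\preccurlyeq2\mathbf F$ and has an expected gap of at least $0.3$ in that loss. With probability at least $1-1/N$, it has $\hat{\mathcal G}\le cN^{-1/3}\log^2N$.*

*(c) Fix $\epsilon\in(0,1)$ and invert $\mathbf H$ only on its eigenvalues above $\epsilon\lambda_{\max}(\mathbf H)$, as Thomas et al. (2020) do. The networks in (a) and (b) can be chosen so that the bounds on $\hat{\mathcal G}$, multiplied by $3/2$, also hold for $\frac1N\operatorname{Tr}(\mathbf H^{-1}\mathbf C)$.*

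Since $\sqrt{s^3/N}=N^{1/4}(s^2/N)^{3/4}$, part (a) matches Proposition 3, up to its logarithm, over the whole range $N^{-1}\lesssim\hat{\mathcal G}\lesssim N^{-1/3}$. Part (b) shows that the threshold $N^{-1/3}$ does not improve at exact maximum likelihood estimates.

### 4.3 Limitations of the criterion

**Proposition 5 (Both hypotheses are needed).** *For every even $N$, there are distributions and minimizers of the training error with expected gap at least $1/8$ in classification error and $\hat{\mathcal G}\le6/N$, in each of these settings:*

*(a) two hidden layers, the logistic loss, and $\mathbf C=\cosh(1)\,\mathbf F$;*

*(b) one hidden layer, the Gaussian loss, and no lower bound on $\mathbf C$.*

## 5 Conclusion and open questions

For shallow ReLU networks with noisy labels, a small TIC certifies generalization, but only below the scale $N^{-1/3}$. The loss comes from information held in the gates, and perfect alignment of noise and curvature does not prevent it.

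Several questions remain. A factor $\log^2k$ separates our two capacity bounds. Our upper bound concerns bounded losses and the untruncated Fisher criterion, and a version for damped inverses under a norm constraint would be useful. Finally, our lower bounds use one-hot inputs and explicitly constructed minimizers. We do not know whether gradient descent reaches such minimizers.

## A Proofs

### A.1 Proof of Proposition 1

If $\mathbf C\succcurlyeq\alpha\mathbf F$, then $\operatorname{Tr}(\mathbf F^+\mathbf C)\ge\alpha\operatorname{Tr}(\mathbf F^+\mathbf F)=\alpha\operatorname{rank}\mathbf F$.

For the second claim, use $\mathbb E[(\ell')^2\mid x]\ge\operatorname{Var}(\ell'\mid x)$. For the logistic loss, this variance is at least $\eta(1-\eta)$ and $\ell''\le1/4$. For the Gaussian loss, it is at least $4\eta(1-\eta)$ and $\ell''=1$. ∎

### A.2 Two lemmas

Set $r=2\lceil\sqrt k\rceil$. The first lemma combines a dimension count with the classical argument of Flanders (1962). A related square-root phenomenon is the quadratic bound on geometric rank in terms of subrank (Chen and Ye, 2025).

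**Lemma 1 (Sketching).** *Let $\mathcal T$ be a linear space of real matrices with $\dim\mathcal T\le k$. There are a matrix $P$ with $r$ rows, a matrix $Q$ with $r$ columns, and subspaces $A,B$ of dimension at most $r$, such that*

$$\tau\in\mathcal T,\quad P\tau Q=0\quad\Longrightarrow\quad\tau(B^\perp)\subseteq A.$$

*Proof.* Fix $\tau$ of rank $\rho\ge r$. The matrices $Q$ with $\operatorname{rank}(\tau Q)=j$ have codimension $(\rho-j)(r-j)\ge(r-j)^2$. For each of them, $P\tau Q=0$ imposes $rj$ independent linear conditions on $P$. The pairs $(P,Q)$ with $P\tau Q=0$ thus have codimension at least

$$\min_j\big[(r-j)^2+rj\big]\ge\tfrac34r^2>k.$$

Consider the semialgebraic set of triples $(\tau,P,Q)$ with $\tau\in\mathcal T$, $\operatorname{rank}\tau\ge r$ and $P\tau Q=0$. Its dimension is smaller than that of the space of pairs $(P,Q)$, so its projection misses some pair. For this pair, every element of $\mathcal K=\{\tau\in\mathcal T:P\tau Q=0\}$ has rank below $r$.

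Take $\tau_0\in\mathcal K$ of maximal rank $\rho_0$, and bases in which $\tau_0=\operatorname{diag}(I_{\rho_0},0)$. For $\tau\in\mathcal K$, all minors of order $\rho_0+1$ of $\tau_0+\lambda\tau$ vanish identically in $\lambda$. Their linear terms show that the lower right block of $\tau$ is zero, that is, $\tau(\ker\tau_0)\subseteq\operatorname{im}\tau_0$. Take $A=\operatorname{im}\tau_0$ and $B=(\ker\tau_0)^\perp$. ∎

The second lemma is an instance of the counting method of Goldberg and Jerrum (1995). A *decoder* of size $M$ and depth $h$ starts from $D\ge1$ real inputs and fixed constants. In $h$ rounds it forms at most $M$ matrices, each with at most $M$ rows and columns. Each matrix is assembled from entries available before that round, or is a sum or product of two earlier matrices, or is the pseudo-inverse of one. The output is the vector of signs of designated entries.

Solving a consistent linear system takes a bounded number of rounds. So does computing the orthogonal projector onto a kernel or a column span.

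**Lemma 2 (Counting).** *A decoder has at most $(2M)^{c_hD}$ distinct outputs, where $c_h$ depends only on $h$.*

*Proof.* We use two known facts.

- A family of $n$ polynomials of degree at most $\Delta\ge1$ in $D$ real variables takes at most $(cn\Delta)^D$ sign vectors in $\{-,0,+\}^n$ (Warren, 1968; Goldberg and Jerrum, 1995).
- Write $\det(\lambda I-AA^\top)=\sum_i\beta_i\lambda^{n-i}$. The rank $\rho$ of $A$ is the last index with $\beta_\rho\ne0$, and $A^+=-\beta_\rho^{-1}A^\top\sum_{i<\rho}\beta_i(AA^\top)^{\rho-1-i}$ (Decell, 1965).

By induction on the rounds, $\mathbb R^D$ splits into $(2M)^{O_h(D)}$ parts, on each of which every computed entry is a rational function of degree $(2M)^{O_h(1)}$ with nonvanishing denominator. For the induction step, refine each part by the signs of the numerators of the $\beta_i$ of all matrices inverted in that round. A last refinement by the signs of the output numerators and denominators fixes the output. ∎

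### A.3 Proof of Proposition 2

Let $L=\lfloor\log_2k\rfloor+1$ and $z=r(L+1)$. For a subspace $S$, let $\Pi_S$ be the orthogonal projector with *kernel* $S$. By Sauer's lemma, a gate has at most $(m+1)^d$ possible patterns on the inputs lying in a given $d$-dimensional subspace.

Fix a network of Fisher rank at most $k$ on $x_1,\dots,x_m$. We construct a message, with a discrete part and a real part, from which a decoder that knows the inputs computes every $f(x_i)$.

#### Step 0: reduction to $k$ dimensions

Delete the units with $a_j=0$. Let $\mathbf g_i\in\{0,1\}^t$ be the vector of gates at $x_i$, with entries $g_{ij}$. Up to fixed nonzero row scalings, $\mathbf g_ix_i^\top$ is a block of $J_\theta(x_i)$, so these matrices span at most $k$ dimensions. Send indices $b_1,\dots,b_k$, possibly repeated, whose matrices span all the others. Send $a_0$ as well.

If $\mathbf g_i\neq0$, then $x_i\in\operatorname{span}\{x_{b_l}\}$. Inputs outside this span therefore have $f(x_i)=a_0$, and we discard them. Using coordinates on the span that depend only on the indices, padded with zeros, we may assume $x_i,w_j\in\mathbb R^k$.

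Let $G\in\mathbb R^{t\times k}$ have columns $\mathbf g_{b_l}$, and let $X\in\mathbb R^{k\times k}$ have rows $x_{b_l}^\top$. For $u\in\mathbb R^k$, put $\tau(u)=\operatorname{diag}(u)X$. For every $i$ there is a vector $u_i$ with

$$G\,\tau(u_i)=\mathbf g_ix_i^\top.\tag{1}$$

The decoder knows the map $\tau$, but neither $G$ nor the $u_i$.

#### Step 1: sending the relations among gates

For a subspace $Z\subseteq\mathbb R^k$, let

$$Y_i(Z)=\tau(u_i)\big((Z+\mathbb Rx_i)^\perp\big).$$

This space shrinks as $Z$ grows, and $G\,Y_i(Z)=0$ by (1).

Put $\rho_e=k/2^e$ and $S_0=Z_0=\{0\}$. We build increasing subspaces $S_e,Z_e\subseteq\mathbb R^k$, for $e=1,\dots,L$, such that

$$\dim\big((Y_i(Z_e)+S_e)/S_e\big)\le\rho_e\quad\text{for all }i.\tag{2}$$

This holds for $e=0$. At stage $e$, apply Lemma 1 to $\{\Pi_{S_{e-1}}\tau(u)\Pi_{Z_{e-1}}:u\in\mathbb R^k\}$, obtaining $P,Q,A_e,B_e$. Set $P_e=P\Pi_{S_{e-1}}$, $Q_e=\Pi_{Z_{e-1}}Q$ and $Z_e=Z_{e-1}+B_e$. Then

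$$P_e\tau(u)Q_e=0\quad\Longrightarrow\quad\tau(u)(Z_e^\perp)\subseteq S_{e-1}+A_e.\tag{3}$$

Starting from $S_{e-1}+A_e$, add spaces $Y_i(Z_e)$ one at a time, each raising the dimension by more than $\rho_e$, until no such space remains. Call the result $S_e$, and let $I_e$ be the set of indices used. Then (2) holds and $|I_e|\le k/\rho_e=2^e$.

For $i\in I_e$, consider the $r\times r$ sketch $P_e\tau(u_i)Q_e$. The space $(Z_{e-1}+\mathbb Rx_i)^\perp$ has codimension at most one in $Z_{e-1}^\perp$. By (2) at stage $e-1$, the sketch has rank at most $\rho_{e-1}+1\le4\rho_e$, where we used $\rho_{e-1}\ge1$. A factorization describes it with at most $8r\rho_e$ reals.

Send $I_e$, these factorizations, $P_e$, $Q_e$, and spanning matrices for $A_e$ and $B_e$. This takes at most $12rk$ reals per stage and at most $4k$ indices in total.

For $i\in I_e$, the decoder finds some $u'_{e,i}$ with $P_e\tau(u'_{e,i})Q_e=P_e\tau(u_i)Q_e$. By (3) applied to $u'_{e,i}-u_i$, using this vector in place of $u_i$ leaves $S_e$ unchanged. By induction on $e$,

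$$S:=S_L=\sum_{e=1}^L\Big(A_e+\sum_{i\in I_e}\tau(u'_{e,i})\big((Z_e+\mathbb Rx_i)^\perp\big)\Big).$$

Each term is computed directly from the message, so the decoder handles all stages in parallel. Since $\rho_L<1$ and $G$ annihilates every $Y_i(Z_e)$,

$$Y_i(Z_L)\subseteq S\ \text{ for all }i,\qquad\dim(GS)\le rL.\tag{4}$$

#### Step 2: removing heavily used input directions

For $Z\supseteq Z_L$, let $\mathcal T_Z=\{\Pi_S\tau(u)\Pi_Z:u\in\mathbb R^k\}$. For a subspace $E\subseteq Z^\perp$, let $\mathcal T_Z[E]$ consist of the elements of $\mathcal T_Z$ whose rows lie in $E$.

Start with $Z=Z_L$. Whenever $\dim\mathcal T_Z[E]>r\dim E$ for some $E$, replace $Z$ by $Z+E$. Right multiplication by $\Pi_{Z+E}$ maps $\mathcal T_Z$ onto $\mathcal T_{Z+E}$ and annihilates $\mathcal T_Z[E]$, so $\dim\mathcal T_Z$ drops by more than $r\dim E$. The process therefore adds at most $k/r\le r$ dimensions to $Z$. It ends with $\dim Z\le z$ and a space $\mathcal T=\mathcal T_Z$ satisfying

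$$\dim\mathcal T[E]\le r\dim E\quad\text{for all }E\subseteq Z^\perp.\tag{5}$$

Send a $k\times z$ matrix $\tilde Z$ whose columns span $Z$. Let $\bar x_i=\Pi_Zx_i$ and $\mathcal O=\{i:\bar x_i=0\}$. Specify $\mathcal O$ by sending at most $z$ indices whose inputs span $\{x_i:i\in\mathcal O\}$. For $i\notin\mathcal O$, the decoder can compute the orthogonal projector onto

$$M_i=\{\xi\in\mathbb R^k:\xi\bar x_i^\top\in\mathcal T\}.$$

Fix $i\notin\mathcal O$. The matrix $\Pi_S\tau(u_i)\Pi_Z$ vanishes on $Z$ and, by (4), on $(Z+\mathbb Rx_i)^\perp$. These two spaces span $\bar x_i^\perp$, so the matrix equals $\xi_i\bar x_i^\top$ for some $\xi_i\in M_i$. Multiplying this identity and (1) by $\bar x_i$ gives

$$\|\bar x_i\|^2\xi_i=\Pi_S\tau(u_i)\bar x_i,\qquad\|\bar x_i\|^2\mathbf g_i=G\tau(u_i)\bar x_i.$$

Hence $\mathbf g_i-G\xi_i\in GS$.

By (4), there are a set $U_0$ of at most $rL$ units and a matrix $\Lambda$ such that $v=\Lambda v_{U_0}$ for all $v\in GS$. Let $h_i=(\mathbf g_i)_{U_0}$ and $\Gamma=G-\Lambda G_{U_0}$, where $G_{U_0}$ keeps the rows in $U_0$. Then

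$$\mathbf g_i=\Gamma\xi_i+\Lambda h_i\qquad(i\notin\mathcal O).\tag{6}$$

Send the patterns of the units in $U_0$ on all inputs. There are at most $(m+1)^{rLk}$ possibilities.

#### Step 3: locating $\xi_i$ in $M_i$

Let $\gamma_j^\top$ and $\lambda_j^\top$ be the rows of $\Gamma$ and $\Lambda$. For $i\notin\mathcal O$ and $0\le j\le t$, define

$$K_i^j=\{\xi\in M_i:\gamma_1^\top\xi=\dots=\gamma_j^\top\xi=0\},\qquad
\mathcal T^j=\operatorname{span}\{\xi\bar x_i^\top:i\notin\mathcal O,\ \xi\in K_i^j\}.$$

Let $\mathcal I_j=\{i\notin\mathcal O:K_i^j\ne K_i^{j-1}\}$, let $E_j=\operatorname{span}\{\bar x_i:i\in\mathcal I_j\}$, and let $d_j=\dim E_j$.

The map $\tau\mapsto\tau^\top\gamma_j$ sends $\mathcal T^{j-1}$ onto $E_j$ and vanishes on $\mathcal T^j$. Thus $d_j\le\dim\mathcal T^{j-1}-\dim\mathcal T^j$. Since $\mathcal T^0\subseteq\mathcal T$,

$$\sum_jd_j\le k.\tag{7}$$

In particular, $U_1=\{j:d_j>0\}$ has at most $k$ elements.

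For $j\in U_1$, let $V_j=\operatorname{span}\{x_i:i\in\mathcal I_j\}$. Then $\Pi_ZV_j=E_j$ and $\dim V_j\le d_j+z$. Put

$$\mathcal J_j=\{i\notin\mathcal O:x_i\in V_j\}\supseteq\mathcal I_j,\qquad\Omega_j=\sum_{i\in\mathcal J_j}M_i.$$

Choose $v$ with $\bar x_i^\top v\ne0$ for all $i\notin\mathcal O$. The image of $\mathcal T[E_j]$ under $\tau\mapsto\tau v$ contains every $M_i$ with $i\in\mathcal J_j$. By (5), $\dim\Omega_j\le rd_j$.

For each $j\in U_1$, send:

- the indices of a basis of $V_j$ and the pattern $(g_{ij})_{i\in\mathcal J_j}$, for which there are at most $(m+1)^{2(d_j+z)}$ possibilities;
- the vector $\lambda_j$, which takes at most $rL$ reals;
- the orthogonal projection $\gamma'_j$ of $\gamma_j$ onto $\Omega_j$. It is a combination of at most $rd_j$ columns of the projectors onto the $M_i$, and we send their positions and coefficients.

For each $i\notin\mathcal O$, the decoder finds a vector $\xi'_i\in M_i$ solving

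$$\gamma_j'^\top\xi'_i+\lambda_j^\top h_i=g_{ij}\quad\text{for all }j\in U_1\text{ with }i\in\mathcal J_j.$$

The system is consistent because $\xi_i$ solves it, by (6).

We claim that $\xi'_i-\xi_i\in K_i^j$ for every $j$. This is clear for $j=0$. In passing from $j-1$ to $j$, either $K_i^j=K_i^{j-1}$, or $i\in\mathcal I_j$ and equation $j$ gives $\gamma_j^\top(\xi'_i-\xi_i)=0$. Taking $j=t$ yields $\Gamma\xi'_i=\Gamma\xi_i$, so (6) also holds with $\xi'_i$.

#### Step 4: computing the outputs

Let $W$ have rows $a_jw_j^\top$, so that $f(x_i)=a_0+\mathbf g_i^\top Wx_i$. We have $x_i=\bar x_i+\tilde Z\tilde Z^+x_i$. For $i\notin\mathcal O$, equation (6) gives

$$f(x_i)=a_0+\big\langle\Gamma^\top W,\ \xi'_i\bar x_i^\top\big\rangle+\xi_i'^\top(\Gamma^\top W\tilde Z)\tilde Z^+x_i+h_i^\top(\Lambda^\top W)x_i.$$

Since $\xi'_i\bar x_i^\top\in\mathcal T$, the inner product depends only on the projection of $\Gamma^\top W$ onto $\mathcal T$. This projection equals $\Pi_S\tau(u)\Pi_Z$ for some $u\in\mathbb R^k$. Send $u$, $\Gamma^\top W\tilde Z$ and $\Lambda^\top W$, using at most $k+kz+rLk$ reals.

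It remains to treat $i\in\mathcal O$. Every $\mathbf g_i$ lies in $\operatorname{im}G$: this follows from (1) when $x_i\ne0$, and $\mathbf g_i=0$ otherwise. So there are a set $U_2$ of at most $k$ units and a matrix $\Theta$ with $\mathbf g_i=\Theta(\mathbf g_i)_{U_2}$. Send the patterns of these units on $\mathcal O$, with at most $(m+1)^{kz}$ possibilities, and the matrix $\Theta^\top W\tilde Z$, with at most $kz$ reals. Then

$$f(x_i)=a_0+(\mathbf g_i)_{U_2}^\top(\Theta^\top W\tilde Z)\tilde Z^+x_i\qquad(i\in\mathcal O).$$

#### Step 5: counting

By (7) and $k\le m$, the discrete part of the message, including the lengths of its lists, has $(2m)^{O(rLk)}$ possible values. The real part has $O(rLk)$ entries. Units are identified only by their positions in the lists, so the width plays no role.

Each discrete value defines a decoder of size $(2m)^{O(1)}$ whose depth is bounded by a universal constant. By Lemma 2, the total number of sign vectors is

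$$(2m)^{O(rLk)}=\exp\big(O(k^{3/2}\log(2k)\log(2m))\big).$$

If $m\ge k$ inputs admit all $2^m$ labelings, then $m\le ck^{3/2}\log(2k)\log(2m)$, which implies $m=O(k^{3/2}\log^2(2k))$. Conversely, Example 1 gives $\operatorname{cap}(3s^2)\ge s^3$, and constant functions give $\operatorname{cap}(1)\ge1$. The lower bound follows by monotonicity. ∎

### A.4 Proof of Proposition 3

Restrict the inputs to the support of $p$. Let $\mathcal S_k$ be the class of sets $\{(x,y):yf_\theta(x)>v\}$ with $v\in\mathbb R$ and $\operatorname{rank}\mathbf F(\theta)\le k$. We first show that its VC dimension is at most $2\operatorname{cap}(k)$.

In a shattered set, at least half of the points share a label $y_0$. Call their inputs $x_1,\dots,x_m$. Raising each threshold slightly makes all inequalities strict, so every labeling of these inputs is fitted by a network $y_0f_\theta-v$. Changing the output bias or the overall sign does not change the span of the coordinates of $J_\theta$. We thus have a finite family of networks, each with $\operatorname{rank}\mathbf F\le k$, that fits all labelings.

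For each of them, $J_\theta(x)\in\operatorname{im}\mathbf F(\theta)$ for $p$-almost every $x$. The inputs at which this holds for the whole family have full measure, so they are dense in the support. By continuity of the networks, we can move each $x_i$ to such an input without changing any sign. Every network in the family has Fisher rank at most $k$ on the new inputs, so $m\le\operatorname{cap}(k)$.

We now use the VC inequality (Devroye and Lugosi, 2001). For a class of VC dimension at most $d$, with probability at least $1-\delta$,

$$\sup_A|p(A)-\hat p(A)|\le c\sqrt{d/N}+\sqrt{\log(1/\delta)/(2N)}.$$

Apply it to each $\mathcal S_k$ with failure probability $\delta/(2k^2)$. By Proposition 2, with probability at least $1-\delta$ and for all $k\ge1$,

$$\sup_{A\in\mathcal S_k}|p(A)-\hat p(A)|\le c\,\frac{k^{3/4}\log(2k)}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

We have $\varphi=\int_0^1\mathbf 1[\varphi>\lambda]\,d\lambda$, and each set $\{\varphi>\lambda\}$ is a half-line $(-\infty,v]$ or a monotone limit of such half-lines. The same bound therefore holds for $|\mathcal G_\varphi(\theta)|$ with $k=\operatorname{rank}\mathbf F(\theta)\ge1$.

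If $k\le N$, substitute $\log(2k)\le\log(2N)$ and $k\le N\hat{\mathcal G}/\alpha$. If $k>N$, then $\hat{\mathcal G}/\alpha>1$ and the claimed bound exceeds $1$. ∎

### A.5 Proof of Proposition 4

We begin with a calculation for majority votes. Consider an input of probability $\mu/N$, with $\mu\ge1$, whose label is a fair sign. Let $T$ be the sum of the training labels at this input. Then $\mathbb ET^2=\mu$ and $\mathbb ET^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,

$$\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge\sqrt\mu/2.$$

If the input occurs $n$ times, the majority label makes $(n-|T|)/2$ training errors there, while its test error rate is $1/2$. The input's contribution to the expected gap in classification error is therefore

$$\frac{\mathbb E|T|}{2N}\ge\frac{\sqrt\mu}{4N}.\tag{8}$$

**(a)** Apply Example 1 to the table of majority labels, breaking ties arbitrarily. Then $\operatorname{rank}\mathbf F\le3s^2$ and $|f|=1$ on the grid. With $q=1/(1+e^{-1})$, at every input,

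$$\frac{\mathbb E[(\ell')^2\mid x]}{\ell''}=\frac{q^2+(1-q)^2}{2q(1-q)}=\cosh(1).$$

Hence $\mathbf C=\cosh(1)\mathbf F$ and $\hat{\mathcal G}\le3\cosh(1)s^2/N\le5s^2/N$. Summing (8) over the grid, with $\mu=N/s^3$, gives the gap in classification error. The cross-entropy gap is the same, because $\log(1+e)-\log(1+e^{-1})=1$.

**(b)** Apply Example 1 to the table of mean training labels, with $0$ at unseen inputs. This minimizes the training loss over all functions. Since $\mathbb E[(\ell')^2\mid x]=1+f^2\in[1,2]$, we have $\mathbf F\preccurlyeq\mathbf C\preccurlyeq2\mathbf F$.

The test loss is at least $1/2$, and the training loss is $\frac12(1-\mathbb E_{\hat p}f^2)$. Given the training inputs, the expectation of $\mathbb E_{\hat p}f^2$ is the number of distinct inputs seen, divided by $N$. The expected gap is thus at least $\frac12(1-e^{-1})>0.3$.

Let $l=\lceil2\log_2N\rceil+1$. A given input occurs at least $l$ times with probability at most $1/l!\le N^{-2}$. With probability at least $1-1/N$, none does. The table then has at most $l^2$ distinct values, and $\hat{\mathcal G}\le2(1+l^2)s^2/N$.

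**(c)** We use the rescaling of Dinh et al. (2017). No pre-activation vanishes, so $\mathbf H=\mathbf F+\Delta$, where the only nonzero blocks of $\Delta$ are the $(a_j,w_j)$ blocks $\mathbb E_p[\ell'g_jx]$ and their transposes. Replacing $(a_j,w_j)$ by $(\kappa a_j,w_j/\kappa)$, with $\kappa>0$, preserves $f$, $\Delta$, the rank of $\mathbf F$, and the comparisons between $\mathbf C$ and $\mathbf F$.

If $f$ is not identically zero on the grid, then $\lambda_{\max}(\mathbf F)\to\infty$ as $\kappa\to\infty$. If it is, then $\Delta=0$. In either case, we can ensure that every retained eigenvalue $\lambda$ of $\mathbf H$ is positive and at least $2\|\Delta\|$.

By Weyl's inequality, at most $\operatorname{rank}\mathbf F$ eigenvalues are retained. Each corresponding unit eigenvector satisfies $v^\top\mathbf Fv\le\lambda+\|\Delta\|\le\frac32\lambda$. If $\mathbf C\preccurlyeq\bar\alpha\mathbf F$, the truncated trace is therefore at most $\frac32\bar\alpha\operatorname{rank}\mathbf F$. Take $\bar\alpha=\cosh(1)$ in (a) and $\bar\alpha=2$ in (b). ∎

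### A.6 Proof of Proposition 5

**(a)** Let $x$ be uniform on $e_1,\dots,e_N$, with independent fair labels, and let

$$f(x)=2\sigma\big(1-\sigma(w^\top x)\big)-1.$$

Taking $w_a=-1$ gives $f(e_a)=1$, and taking $w_a=2$ gives $f(e_a)=-1$. Choose $w$ to reproduce the majority labels. By (8), the expected gap is at least $1/4$.

At every input one of the two units is inactive, so the derivatives in $w$ vanish. All other derivatives, including those in the biases, depend only on whether $w_a=-1$ or $w_a=2$. Thus $\operatorname{rank}\mathbf F\le2$. As before, $\mathbf C=\cosh(1)\mathbf F$, so $\hat{\mathcal G}\le4/N$.

**(b)** For each $a\in[N/2]$, give probability $1/N$ to the input $x_a=(e_a,1,1)$, with a fair label. Give probability $1/N$ to $\tilde x_a=(\sqrt Ne_a,0,1)$, with label $+1$. Writing $x=(x',x'',1)$, let

$$f(x)=1-2\big[\sigma(2\varepsilon^\top x'+x'')-\sigma(2\varepsilon^\top x')\big],\qquad\varepsilon\in\{\pm1\}^{N/2}.$$

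Then $f(\tilde x_a)=1$ and $f(x_a)=-\varepsilon_a$. Choose $\varepsilon$ to reproduce the majority labels. By (8), the expected gap is at least $1/8$.

Split $\mathbf F=\mathbf F_1+\mathbf F_2$ into the contributions of the $x_a$ and of the $\tilde x_a$. Then $\mathbf C=2\mathbf F_1$. The gates agree at $x_a$ and $\tilde x_a$, and $J_\theta$ is linear in $x$ for fixed gates. Hence $J_\theta(x_a)-N^{-1/2}J_\theta(\tilde x_a)$ depends only on $\varepsilon_a$, and takes at most two values.

For $v$ orthogonal to both values,

$$v^\top\mathbf F_1v=v^\top\mathbf F_2v/N\le v^\top\mathbf Fv/N.$$

The matrix $(\mathbf F^+)^{1/2}\mathbf F_1(\mathbf F^+)^{1/2}$ has rank at most $N$ and eigenvalues in $[0,1]$. By the last display, all but two of them are at most $1/N$. Its trace is at most $3$, so $\hat{\mathcal G}\le6/N$. ∎
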